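\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathcal R}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\A}{\mathbb A}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\,\mathrm d}

\title{Reachable spaces with smooth controls in viscoelasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We consider a wave equation with an integrable memory kernel $K$. The Dirichlet boundary control is of class $H^s$ in time and supported in $[0,T]$, where $T$ exceeds a control time of the equation without memory. Pandolfi proved that the memory does not change the reachable space for $s=1,2$, and that it does for integer $s\ge3$. We show that the threshold is $s=5/2$ for every $K\ne0$, and we describe the reachable space beyond it: the memory releases boundary compatibility conditions of the final state. For every kernel the description holds up to a finite codimension. It is exact for exponential polynomials, for Abel kernels and, for each $s$, on an open dense set of kernels. An example shows that the codimension can be positive. We also prove that, for $K\neq 0$, the proportion of released conditions tends to one of the numbers $\frac12,\frac23,\frac34,\dots,1$ as $s\to\infty$, and we identify the kernels that give each value.

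\section{Introduction}

For the wave equation, the time regularity of a boundary control matches the space regularity of the targets that it can reach. This correspondence, established by Ervedoza and Zuazua~\cite{EZ}, matters when steering controls have to be approximated. Pandolfi~\cite{P} discovered that it survives only at low orders when the material has memory. Our purpose is to find what replaces it at higher orders.

We study the system of~\cite{P}:
\begin{equation}\label{eq:sys}
w''=\Delta w+bw+\int_0^tK(t-\tau)w(\tau)\dd\tau\quad\text{in }\Omega,\qquad
w=\begin{cases}f&\text{on }\Gamma,\\0&\text{on }\partial\Omega\setminus\Gamma.\end{cases}
\end{equation}
The domain $\Omega\subset\mathbb R^d$ is bounded and of class $C^2$, the set $\Gamma$ is relatively open in $\partial\Omega$, $b\in\mathbb R$, and $K\in L^1(0,T)$ is real. See~\cite{Pbook} for the reduction of the equation of viscoelasticity to this form. The solution with zero initial data is denoted by $w_f$.

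Let $A$ be the Dirichlet Laplacian in $L^2(\Omega)$. Put $X^s={\rm dom}\,(-A)^{s/2}$ for $s\ge0$, let $X^{-s}$ be its dual, and put
\[
\X^s=X^s\times X^{s-1},\qquad U=L^2(\Gamma),\qquad
\HH^s=\{f\in H^s(\mathbb R;U):\ {\rm supp}\,f\subset[0,T]\}.
\]
Thus $\HH^s=H^s_0(0,T;U)$, except that at half-integers it is the Lions--Magenes space $H^s_{00}$. We want to compute the \emph{reachable space}
\[
\R^s=\{(w_f(T),w_f'(T)):\ f\in\HH^s\},\qquad s\ge0 .
\]
The following assumption is in force throughout.
\begin{itemize}
\item[(H)] For some $T_0<T$, the wave equation $u''=\Delta u$ is exactly controllable in $\X^0=L^2(\Omega)\times H^{-1}(\Omega)$ at time $T_0$, with Dirichlet controls in $L^2(0,T_0;U)$.
\end{itemize}
Under (H), $\R^0=\X^0$ for continuous kernels (see~\cite{Psharp,Pbook}), and $\R^s=\X^s$ for the wave equation~\cite{EZ}. For a string with memory, the case $s=1$ is treated in~\cite{PT}. The strongest result known to us on smooth controls for~\eqref{eq:sys} is the following one.

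\begin{Theorem}[Pandolfi~\cite{P}]\label{th:P}
Let $K$ be continuous. Then $\R^1=\X^1$ and $\R^2=\X^2$. If $K\ne0$, then $\R^k\not\subset\X^k$ for the integers $k\ge3$.
\end{Theorem}

For $k\ge3$ this does not say which targets are reachable. To describe them, let $Dg$ be the harmonic function with boundary value $g\in U$ on $\Gamma$ and $0$ elsewhere, and put
\[
E_{2j}g=(A^{-j}Dg,0),\qquad E_{2j+1}g=(0,A^{-j}Dg).
\]
With $\nu=\lfloor s-1/2\rfloor$ we define
\begin{equation}\label{eq:Y}
\Y^s=\X^s\oplus E_2U\oplus\dots\oplus E_\nu U\qquad(\Y^s=\X^s\text{ if }s<5/2).
\end{equation}
The sum is direct (Lemma~\ref{le:D}), and we give it the norm of $\X^s\times U\times\dots\times U$. If $(\xi,\eta)\in\X^s+\sum E_ng_n$, then $g_{2j}$ and $g_{2j+1}$ are the values on $\Gamma$ of $\Delta^j\xi$ and $\Delta^j\eta$. So $\Y^s$ is obtained from $\X^s$ by dropping all the compatibility conditions on $\Gamma$ except $\xi=\eta=0$. It does not depend on $K$.

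The kernel may tie these boundary values together. Extend $K$ by zero and introduce the distributions
\[
m=\delta''-b\delta-K,\qquad m_{2j}=m^{*j},\qquad m_{2j+1}=m_{2j}',\qquad \kappa_n=m_n|_{(0,T)} .
\]
Then $\kappa_0=\kappa_1=0$, $\kappa_2=-K$, $\kappa_3=-K'$, $\kappa_4=K*K-2K''+2bK$, and so on.

\begin{Definition}
$\Y^s_K$ is the closed subspace of the elements of $\Y^s$ whose components $g_2,\dots,g_\nu$ satisfy $\sum c_ng_n=0$ whenever $\sum_{n=2}^\nu c_n\kappa_n=0$. The kernel is \emph{degenerate} if the sequence $\kappa_2,\kappa_3,\dots$ is linearly dependent.
\end{Definition}

If $K$ is not degenerate, then $\Y_K^s=\Y^s$. Let $\EE$ be the class of the restrictions to $(0,T)$ of entire functions of exponential type. For $K\in\EE$ we write
\[
\hat K(\lambda)=\int_0^\infty e^{-\lambda t}K(t)\dd t=\sum_{n\ge0}K^{(n)}(0)\lambda^{-n-1},\qquad \mu(\lambda)=\lambda^2-b-\hat K(\lambda).
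\]
Our main result is:

\begin{Theorem}\label{th:main}
Assume {\rm(H)}, and let $K\in L^1(0,T)$ and $s\ge0$.
\begin{enumerate}
\item\label{i1} If $s<5/2$, then $\R^s=\X^s$. If $s\ge5/2$ and $K\neq0$, then $\R^s\not\subset\X^{5/2}$.
\item\label{i2} $\R^s$ is a closed subspace of finite codimension of $\Y_K^s$, and $\R^s+\X^s=\Y^s_K$.
\item\label{i3} $\R^s=\Y^s$ in each of the following cases:
\begin{enumerate}
\item[(a)] $K$ is an exponential polynomial which is not of the form $ce^{at}$;
\item[(b)] $K\in C^\infty(0,T_1)$ for some $T_1\in(T_0,T]$, but $K\notin C^\infty[0,T]$ (for example, $K(t)=t^{-\alpha}$ with $0<\alpha<1$);
\item[(c)] $K\in\EE$ and $\hat K$ is not an algebraic function.
\end{enumerate}
For each $s$, the kernels for which $\R^s=\Y^s$ form an open dense set, both in $L^1(0,T)$ and in $C[0,T]$.
\item\label{i4} If $K$ is degenerate (for example, $K=ce^{at}$), then $\R^s=\Y^s_K$.
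\item\label{i5} The codimension in item~\ref{i2} can be positive. For every real eigenfunction $\phi$ of $A$ there are kernels $K\in\EE$, arbitrarily small in $C[0,T]$, such that $(\phi,0)\notin\R^{5/2}$.
\end{enumerate}
\end{Theorem}

By item~\ref{i2}, $(\R^s+\X^s)/\X^s$ is the product of
\[
\rho_K(\nu)=\dim{\rm span}\,\{\kappa_2,\dots,\kappa_\nu\}
\]
copies of $L^2(\Gamma)$. So $\rho_K(\nu)$ counts the compatibility conditions which the memory releases. We have $\rho_K(\nu)=\nu-1-\#(\Sigma\cap[2,\nu])$, where
\[
\Sigma=\{n\ge2:\ \kappa_n\in{\rm span}\,\{\kappa_0,\dots,\kappa_{n-1}\}\}.
\]

\begin{Theorem}\label{th:deg}
Let $K\in L^1(0,T)$, $K\ne0$.
\begin{enumerate}
\item\label{j1} If $K$ is degenerate, i.e. if $\Sigma\ne\emptyset$, then $K\in\EE$ and $\hat K$ is algebraic.
\item\label{j2} $\Sigma$ is infinite if and only if $K\in\EE$ and there are polynomials $P$ and $R$, with $P$ not constant, and numbers $a$ and $c$, such that
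\begin{equation}\label{eq:PR}
P(\mu(\lambda))=R(\lambda)+\frac c{\lambda-a}.
\end{equation}
Choose such a $P$ of least degree $N$. If $c=0$, then $N\ge2$ and $\Sigma=\{2Ni,\,2Ni+1:\ i\ge1\}$. If $c\ne0$, then $\Sigma=\{2Ni+1:\ i\ge1\}$.
\item\label{j3} $\lfloor\nu/2\rfloor\le\rho_K(\nu)\le\nu-1$ for $\nu\ge2$. The lower bound is attained for all $\nu$ if and only if $K=ce^{at}$. Moreover $\rho_K(\nu)=(1-1/M)\nu+O(1)$ for some $M\in\{2,3,\dots,\infty\}$, and every such $M$ occurs.
\end{enumerate}
\end{Theorem}

\begin{Remark}\leavevmode
\begin{enumerate}
\item The uncontrolled system preserves $\X^s$. So, whenever $\R^s=\Y^s_K$, this is also the set reachable from any initial state in $\X^s$.
\item In~\cite{P} the constant $b$ is included in $A$ and in the reference wave equation. This does not change the spaces $X^s$. By the usual compactness--uniqueness argument, it does not change~(H) either.
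\item Let $\Omega=(0,1)$, $\Gamma=\{0\}$ and $T>2$. For $K=e^{-t}+e^{-2t}$, the space $\R^4$ consists of all $(\xi,\eta)\in H^4\times H^3$ which vanish at both ends and satisfy $\xi_{xx}(1)=\eta_{xx}(1)=0$. For $K=e^{-t}$ there is one more condition, $\eta_{xx}(0)=-\xi_{xx}(0)$. For $K=0$ both these numbers must vanish.
\item We do not list all the kernels for which the codimension in item~\ref{i2} of Theorem~\ref{th:main} is positive. Lemma~\ref{le:ann} gives an equation which they must satisfy. It is a unique continuation problem with a nonzero right hand side, of the kind that Ervedoza~\cite{E} associated with controls subject to linear constraints.
\item Theorem~\ref{th:deg} is a statement on relations $p(\mu)+\lambda q(\mu)=r(\lambda)$ on an algebraic curve. The case $q=0$ is the problem of separating variables. See~\cite{BKP} and its references, where leading terms and roots of unity are used as in Lemma~\ref{le:alg} below. The Appendix deals with the additional term $\lambda q(\mu)$.
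\end{enumerate}
\end{Remark}

\subsection{Preliminaries}

Functions are complex valued; the statements for real functions follow by taking real parts. The brackets $\langle\cdot,\cdot\rangle$ denote bilinear pairings, $\|\cdot\|_s$ is the norm of $\X^s$, and $\gamma$ is the exterior normal derivative on $\Gamma$. Let $\{\phi_i\}$ be a real orthonormal basis with $A\phi_i=-\sigma_i\phi_i$, $\sigma_i>0$.

The operator $\A(\xi,\eta)=(\eta,A\xi)$ is an isomorphism of $\X^{s+1}$ onto $\X^s$, and it generates the unitary wave group in $\X^s$. We have $\A^2=A$ (acting on both components) and $E_n=\A^{-n}E_0$. The embedding $\X^{s'}\subset\X^s$ is compact for $s'>s$. The operator $D$ is characterized by Green's formula
\begin{equation}\label{eq:green}
\langle Dg,A\phi\rangle=\langle g,\gamma\phi\rangle,\qquad\phi\in X^2 .
\end{equation}

\begin{Lemma}\label{le:D}
$E_n:U\to\X^\alpha$ is bounded for $\alpha<n+1/2$, and $E_ng\in\X^{n+1/2}$ only if $g=0$. Hence the sum~\eqref{eq:Y} is direct.
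\end{Lemma}
\begin{proof}
It suffices to treat $n=0$ and $\alpha\ge0$. By interpolation $X^{2-\alpha}\subset H^{2-\alpha}(\Omega)$, so $\gamma:X^{2-\alpha}\to U$ is bounded for $\alpha<1/2$. By~\eqref{eq:green}, $D:U\to X^\alpha$ is bounded.

Let $\varrho$ be the distance from $\partial\Omega$, which is $C^2$ near $\partial\Omega$. If $Dg\in X^{1/2}$, Hardy's inequality and interpolation give $\int_\Omega|Dg|^2/\varrho<\infty$. Use~\eqref{eq:green} with $\phi=\varphi\,\varrho\,\chi(\varrho/\epsilon)$, where $\varphi\in C^\infty(\mathbb R^d)$, and $\chi\in C_c^\infty(-1,1)$ equals $1$ near $0$. Since $\gamma\phi=-\varphi$ and $|\Delta\phi|\le C/\epsilon$,
\[
|\langle g,\varphi\rangle|\le\frac C\epsilon\int_{\varrho<\epsilon}|Dg|\le C'\Big(\int_{\varrho<\epsilon}\frac{|Dg|^2}\varrho\Big)^{1/2}\longrightarrow0 .
\]
So $g=0$. Finally, if $\sum_{n\le\nu} E_ng_n\in\X^s$, the first nonzero term $E_ng_n$ would lie in $\X^{n+1/2}$. Hence all the terms vanish.
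\end{proof}

We recall three facts on the wave equation (see~\cite{L,TW}); the letter $E$ will mark the case $b=0$, $K=0$. Its solution $u_f$ with zero initial data defines a bounded map $f\mapsto(u_f,u_f')$ from $L^2(0,T;U)$ to $C([0,T];\X^0)$. The normal derivative $y^E_\psi$ of the uncontrolled solution with initial state $\psi$ defines a bounded map from $\X^1$ to $L^2(J;U)$, for every bounded interval $J$. And (H) is equivalent to
\begin{equation}\label{eq:obsE}
\|\psi\|_1\le C\|y_\psi^E\|_{L^2(J;U)}\qquad\text{for the intervals $J$ of length }T_0 .
\end{equation}

Let $S(t)=(-A)^{-1/2}\sin(t\sqrt{-A})$. The solution of~\eqref{eq:sys} is defined by
\begin{equation}\label{eq:volt}
w=u+S*(bw+K*w),
\end{equation}
where $u$ solves the wave equation with the same data. This Volterra equation has a bounded kernel in each $X^s$, and it is solved by Picard iteration. In particular the uncontrolled system preserves $\X^s$. Put
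\[
Wf=w_f(T),\qquad\Lambda f=(w_f(T),w_f'(T)),\qquad\Lambda_Ef=(u_f(T),u'_f(T)).
\]
By~\eqref{eq:volt}, the operators
\begin{equation}\label{eq:gain}
W:L^2(0,T;U)\to X^0,\qquad \Lambda-\Lambda_E:L^2(0,T;U)\to\X^1
\end{equation}
are bounded, and they depend continuously on $K\in L^1(0,T)$ in the operator norm.

Convolution identities will be understood on $(-\infty,T)$, all the factors being zero for $t<0$. Let $\zeta_i$ be the convolution inverse of $m+\sigma_i\delta$, that is,
\[
\zeta_i''=(b-\sigma_i)\zeta_i+K*\zeta_i,\qquad\zeta_i(0)=0,\quad\zeta_i'(0)=1.
\]
Then
\begin{equation}\label{eq:modes}
\langle w_f,\phi_i\rangle=-\zeta_i*\langle f,\gamma\phi_i\rangle .
\end{equation}
In the same way $m$ has an inverse $m_{-2}\in C^3[0,T]$. So $m_n$ is defined for all integers $n$, with $m*m_n=m_{n+2}$, and $m_n\in C^2[0,T]$ for $n<0$.

We use the Laplace transform in two ways. First, consider an identity on $(-\infty,T)$ built from derivatives of $\delta$ and integrable functions, and extend these functions by zero beyond $T$. The two sides differ by a distribution with compact support in $[T,\infty)$. So their transforms differ by $O(\lambda^Ce^{-T\lambda})$ as $\lambda\to+\infty$. Here the transform of $m$ is
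\[
\mu_T(\lambda)=\lambda^2-b-\int_0^Te^{-\lambda t}K(t)\dd t=\lambda^2-b+o(1).
\]
Second, $r(\partial)\delta+h\mapsto r(\lambda)+\hat h(\lambda)$, where $r$ is a polynomial and $h\in\EE$, is an isomorphism of a convolution algebra onto the field of germs meromorphic at $\infty$. If $K\in\EE$, it maps $m$ to $\mu$ and $\zeta_i$ to $1/(\mu+\sigma_i)$.

\section{Square integrable controls and the adjoint problem}

Let $z$ be the uncontrolled solution of~\eqref{eq:sys} with initial state $\psi=(\xi,\eta)$, and put
\[
y_\psi=\gamma z=\sum_i\big(\langle\xi,\phi_i\rangle\zeta_i'+\langle\eta,\phi_i\rangle\zeta_i\big)\gamma\phi_i .
\]
We first take finite combinations of eigenfunctions. With $F=bz+K*z$, equation~\eqref{eq:volt} gives for $v=y_\psi-y^E_\psi$
\begin{gather*}
v(t)=\int_0^ty^E_{(0,F(\tau))}(t-\tau)\dd\tau,\qquad v'(t)=\int_0^ty^E_{(F(\tau),0)}(t-\tau)\dd\tau,\\
v''(t)=\gamma F(t)+\int_0^ty^E_{(0,AF(\tau))}(t-\tau)\dd\tau .
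\end{gather*}
Since $\|F(\tau)\|_{X^k}\le C\|\psi\|_k$, Minkowski's inequality yields
\begin{equation}\label{eq:diff}
\|y_\psi-y_\psi^E\|_{H^k(0,T;U)}\le C\|\psi\|_k,\qquad k=0,1,2 .
\end{equation}
So $\psi\mapsto y_\psi$ extends to a bounded map from $\X^1$ to $L^2(0,T;U)$.

The form $[(u_0,u_1),(\xi,\eta)]=\langle u_0,\eta\rangle+\langle u_1,\xi\rangle$ identifies the dual of $\X^s$ with $\X^{1-s}$. From~\eqref{eq:modes}, the definition of $\zeta_i$ and density we obtain
\begin{align}
[\Lambda f,\psi]&=-\int_0^T\langle f(T-t),y_\psi(t)\rangle\dd t,&&\psi\in\X^1,\label{eq:dual}\\
m*y_\psi&=y_{A\psi}+\delta\,\gamma\eta+\delta'\gamma\xi,&&\psi\in\X^3.\label{eq:shift}
\end{align}

The next lemma follows the compactness--uniqueness method of~\cite{BLR}, as used for systems with memory in~\cite{Pbook,P}. We prove it because we need a local statement and kernels which are only integrable.

\begin{Lemma}\label{le:obs}
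Let $\psi\in\X^1$.
\begin{enumerate}
\item If $y_\psi\in H^2_{\rm loc}(0,T_1;U)$ for some $T_1\in(T_0,T]$, then $\psi\in\X^3$.
\item $\|\psi\|_1\le C\|y_\psi\|_{L^2(0,T;U)}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
1. By~\eqref{eq:diff}, $y^E_\psi\in H^1_{\rm loc}(0,T_1;U)$. Apply~\eqref{eq:obsE} to $(e^{h\A}\psi-\psi)/h$, on a compact interval $J\subset(0,T_1)$. These quotients stay bounded in $\X^1$, so $\psi\in\X^2$. Now~\eqref{eq:diff} with $k=2$ shows that $y^E_{\A\psi}=(y_\psi^E)'\in H^1_{\rm loc}(0,T_1;U)$. The same argument gives $\A\psi\in\X^2$.

2. By~\eqref{eq:diff} with $k=0$, the map $\psi\mapsto y_\psi$ is a compact perturbation of $\psi\mapsto y_\psi^E$. So it has closed range and finite dimensional null space. By item~1 and~\eqref{eq:shift}, the null space is invariant under $A$. If it is not zero, it contains $\psi=(\xi,\eta)\neq0$ with $A\psi=-\sigma_i\psi$. Then $\zeta_i'\gamma\xi+\zeta_i\gamma\eta=0$, so $\gamma\xi=\gamma\eta=0$ and $y_\psi^E=0$. This contradicts~\eqref{eq:obsE}.
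\end{proof}

\section{The system with controls of class $\HH^s$}

We begin by carrying the integrations by parts of~\cite{P} to every order. Let $h$ be smooth on $[0,T]$ and zero near $0$. Formulas~\eqref{eq:green} and~\eqref{eq:modes} give
\[
w_h'=w_{h'},\qquad w_h=Dh+A^{-1}w_{m*h}.
\]
For $f\in C_c^\infty(0,T;U)$, a dense subspace of each $\HH^s$, put
\[
\ell_nf=(m_n*f)(T)=\langle\kappa_n,f(T-\cdot)\rangle\in U,\qquad\Phi_nf=\big(W(m_n*f),W(m_{n+1}*f)\big).
\]
Then $\ell_0=\ell_1=0$, $\Phi_0=\Lambda$ and $\Phi_n=E_0\ell_n+\A^{-1}\Phi_{n+1}$. Therefore
\begin{equation}\label{eq:exp}
\Lambda f=\sum_{n=2}^kE_n\ell_nf+\A^{-k-1}\Phi_{k+1}f,\qquad k\ge0 .
\end{equation}
For the wave equation this gives $\Lambda_Ef=\A^{-k}\Lambda_Ef^{(k)}$.

We need the result of~\cite{EZ} in the following form, and we include a short proof.

\begin{Lemma}\label{le:EZ}
$\Lambda_E:\HH^s\to\X^s$ is bounded and surjective for every $s\ge0$.
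\end{Lemma}
\begin{proof}
Boundedness follows from the last formula for integer $s$, and by interpolation in general. Surjectivity for $s=0$ follows from (H). Let $s>0$ and $2\epsilon=T-T_0$. Choose an even nonzero $\chi\in C_c^\infty(-\epsilon,\epsilon)$ with Fourier transform $\mathcal F\chi\ge0$. Let $G\in L^1(\mathbb R)$ be the Bessel kernel, $\mathcal FG(\tau)=(1+\tau^2)^{-s/2}$. Then $\mathcal F(\chi G)$, a positive multiple of $\mathcal F\chi*\mathcal FG$, is bounded above and below by positive multiples of $\mathcal FG$.

If $g\in L^2(\epsilon,T-\epsilon;U)$, then $f=(\chi G)*g\in\HH^s$. Time invariance gives
\[
\Lambda_Ef=\int(\chi G)(\tau)\,e^{-\tau\A}\Lambda_Eg\dd\tau=\mathcal F(\chi G)(\sqrt{-A})\,\Lambda_Eg .
\]
By (H), $\Lambda_Eg$ ranges over $\X^0$. Hence $\Lambda_Ef$ ranges over $\X^s$.
\end{proof}

\begin{Lemma}\label{le:dec}
The maps $\ell_2,\dots,\ell_\nu$ extend continuously to $\HH^s$, and on $\HH^s$
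\begin{equation}\label{eq:dec}
\Lambda=\Lambda_E+C_s+\sum_{n=2}^\nu E_n\ell_n,\qquad C_s:\HH^s\to\X^s\ \text{compact}.
\end{equation}
The operator $\Lambda:\HH^s\to\Y^s$ is bounded and depends continuously on $K\in L^1(0,T)$.
\end{Lemma}
\begin{proof}
Let $k=\lfloor s\rfloor$, $f\in C_c^\infty(0,T;U)$, $g=f^{(k)}$ and $h_n=(m_n-\delta^{(n)})*f$. The distribution $m_n-\delta^{(n)}$ is a sum of derivatives of order at most $n-2$ of finite measures. So
\[
\|h_n\|_{H^{k+2-n}(0,T;U)}\le C\|f\|_{\HH^k},\qquad n\le k+2.
\]
In particular $\ell_nf=h_n(T)$ is continuous on $\HH^k$ for $n\le k$. Since $\A\Lambda g=\Phi_1g$,
\[
\Phi_{k+1}f=\A\Lambda g+\big(Wh_{k+1},W(h_{k+2}+bg+K*g)\big).
\]
We insert this in~\eqref{eq:exp}:
\[
\Lambda f-\Lambda_Ef-\sum_{n=2}^kE_n\ell_nf=\A^{-k}(\Lambda-\Lambda_E)g+\A^{-k-1}\big(Wh_{k+1},W(h_{k+2}+bg+K*g)\big).
\]
By~\eqref{eq:gain}, the right hand side is bounded from $\HH^k$ to $\X^{k+1}$, hence compact from $\HH^s$ to $\X^s$. Either $\nu=k$, or $\nu=k-1$ and $s<k+1/2$. In the second case $E_k:U\to\X^s$ is compact by Lemma~\ref{le:D}, and we include $E_k\ell_k$ in $C_s$. This proves~\eqref{eq:dec}. The maps $f\mapsto h_n$ and the maps~\eqref{eq:gain} are norm continuous in $K$, which gives the last statement.
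\end{proof}

\subsection{The reachable space up to a finite codimension}

We prove item~\ref{i2} of Theorem~\ref{th:main}. The maps $\ell_n$ satisfy the same linear relations as the $\kappa_n$. So~\eqref{eq:dec} gives $\R^s\subset\Y_K^s$.

Let $\{\kappa_n\}_{n\in I}$, $I\subset\{2,\dots,\nu\}$, be a basis of the span of $\kappa_2,\dots,\kappa_\nu$. Choose $\theta_n\in C_c^\infty(0,T)$, $n\in I$, so that the functions $\theta_n(T-\cdot)$ are biorthogonal to this basis. The control $f=\sum_{n\in I}\theta_ng_n$ has $\ell_nf=g_n$ for $n\in I$, and the $g_n\in U$ are arbitrary. Hence $\R^s+\X^s=\Y^s_K$.

Now put $\Pi f=f-\sum_{n\in I}\theta_n\ell_nf$. Then $\ell_n\Pi=0$ for all $n\le\nu$, so that
\[
\Lambda\Pi f=\Lambda_Ef-\sum_{n\in I}\Lambda_E(\theta_n\ell_nf)+C_s\Pi f\in\X^s .
\]
The map $g\mapsto\Lambda_E(\theta_ng)$ is bounded from $U$ to $\X^{s+1}$, hence compact into $\X^s$. Thus $\Lambda\Pi:\HH^s\to\X^s$ is a compact perturbation of a surjective operator, and its range has finite codimension. It follows that $\R^s$ has finite codimension in $\Y^s_K$. Being the range of a bounded operator, it is then closed. \emph{Item~\ref{i2} is proved.}

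\subsection{Controllability for $s<5/2$}

We translate a positive codimension into a convolution equation.

\begin{Lemma}\label{le:ann}
Suppose that $\R^s\ne\Y^s_K$, and let $j\ge1$ be an integer with $2j\ge s$. There are a nonzero $\psi=(\xi,\eta)\in\X^{2j+1-s}$, vectors $v_n\in U$ and a $U$-valued polynomial $r$ of degree at least $2$ such that
\begin{equation}\label{eq:ann}
m_{2j}*y_\psi-\sum_{n=2}^{2j-1}m_nv_n=r(\partial)\delta .
\end{equation}
If $s<5/2$ and $j=2$, then $v_2=\gamma\eta$ and $v_3=\gamma\xi$.
\end{Lemma}
\begin{proof}
Take a continuous functional $L$ on $\Y^s$ which vanishes on $\R^s$ but not on $\Y^s_K=\R^s+\X^s$. Its restriction to $\X^s$ is $[\,\cdot\,,A^j\psi]$, with $0\ne\psi\in\X^{2j+1-s}\subset\X^1$. For every $n\ge2$ the map $E_n:U\to\Y^s$ is bounded, so $LE_ng=\langle g,v_n\rangle$ for some $v_n\in U$. If $s<5/2$ and $j=2$, then $E_2$ and $E_3$ map into $\X^s$. Formula~\eqref{eq:green}, extended by continuity to $X^\alpha$ with $\alpha>3/2$, gives the stated values of $v_2$ and $v_3$.

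Apply $L$ to~\eqref{eq:exp} with $k=2j-1$. As $\Phi_{2j}f=\Lambda(m_{2j}*f)$, we find
\[
0=\sum_{n=2}^{2j-1}\langle\ell_nf,v_n\rangle+[\Lambda(m_{2j}*f),\psi],\qquad f\in C_c^\infty(0,T;U).
\]
By~\eqref{eq:dual}, the left hand side of~\eqref{eq:ann} vanishes on $(0,T)$. It is a distribution of finite order supported at $0$, so it has the form $r(\partial)\delta$.

Suppose that $r$ has degree at most $1$. Then $r(\partial)\delta=m_0v_0+m_1v_1$ with $v_0,v_1\in U$, and
\[
y_\psi=\sum_{-2j\le n<0}m_nv_{n+2j}\in C^2([0,T];U).
\]
Lemma~\ref{le:obs} gives $\psi\in\X^3$, and~\eqref{eq:shift} gives $y_{A\psi}=\sum_{-2j+2\le n<0}m_nv_{n+2j-2}$. This is the same formula with $j-1$ in place of $j$. After $j$ steps we have $A^j\psi\in\X^1$ and $y_{A^j\psi}=0$. So $\psi=0$, a contradiction.
\end{proof}

Let $s<5/2$, so that $\Y^s_K=\X^s$, and suppose that $\R^s\ne\X^s$. Use the lemma with $j=2$. Since $\psi\in\X^{5-s}$, we have $z\in C^1([0,T];X^{4-s})$ with $4-s>3/2$. Hence $y_\psi\in C^1([0,T];U)$, $y_\psi(0)=\gamma\xi$ and $y_\psi'(0)=\gamma\eta$. As $\lambda\to+\infty$,
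\[
Y(\lambda):=\int_0^Te^{-\lambda t}y_\psi(t)\dd t=\lambda^{-1}\gamma\xi+\lambda^{-2}\gamma\eta+o(\lambda^{-2}).
\]
The Laplace transform of~\eqref{eq:ann} now gives
\[
r(\lambda)=\mu_T(\lambda)\big(\mu_T(\lambda)Y(\lambda)-\gamma\eta-\lambda\gamma\xi\big)+o(1)=o(\lambda^2).
\]
This contradicts $\deg r\ge2$. Therefore $\R^s=\X^s$.

If $K\ne0$, some $f\in C_c^\infty(0,T;U)$ has $\ell_2f\ne0$. Then $\Lambda f\notin\X^{5/2}$, by~\eqref{eq:dec} with $s=5/2$ and Lemma~\ref{le:D}. \emph{Item~\ref{i1} of Theorem~\ref{th:main} is proved.}

\section{When $s\ge5/2$: the role of the kernel}

We first prove Theorem~\ref{th:deg}, which compares $\Y^s_K$ with $\Y^s$. Then we show that equation~\eqref{eq:ann} has no solution for the kernels in items~\ref{i3} and~\ref{i4} of Theorem~\ref{th:main}. The example in item~\ref{i5} comes last.

\subsection{Degenerate kernels}

\begin{Lemma}\label{le:alg}
Let $n\in\Sigma$. Then $K\in\EE$ and $\mu$ is algebraic. The conjugates of $\mu$ over $\C(\lambda)$ are germs meromorphic at $\infty$ of the form $\mu_\omega=\omega\lambda^2+O(\lambda)$. The numbers $\omega$ are distinct and satisfy $\omega^{\lfloor n/2\rfloor}=1$.
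\end{Lemma}
\begin{proof}
We have $\sum_{i\le n}c_im_i=r(\partial)\delta$, with $c_n=1$ and $r$ a polynomial. Put
\[
F(\lambda,Y)=\sum_i c_{2i}Y^i+\lambda\sum_i c_{2i+1}Y^i-r(\lambda).
\]
Then $F(\lambda,\mu_T(\lambda))=O(\lambda^Ce^{-T\lambda})$ as $\lambda\to+\infty$. In particular $r$ is monic of degree $n$. So $\lambda^{-n}F(\lambda,\lambda^2Y)$ is a polynomial in $1/\lambda$ and $Y$, of degree $j=\lfloor n/2\rfloor$ in $Y$, which equals $Y^j-1$ at $1/\lambda=0$. By the implicit function theorem, the $j$ roots of $F(\lambda,\cdot)$ are germs $\mu_\omega=\omega\lambda^2+O(\lambda)$ with $\omega^j=1$.

We factor $F$ and use $\mu_T\sim\lambda^2$. This gives $\mu_T-\mu_1=O(\lambda^Ce^{-T\lambda})$. Thus $\lambda^2-b-\mu_1$ vanishes at $\infty$, and it equals $\hat K_1$ for some $K_1\in\EE$. The entire function
\[
\int_0^Te^{\lambda(T-t)}\big(K(t)-K_1(t)\big)\dd t
\]
has exponential type, is bounded for ${\rm Re}\,\lambda\le0$, and grows at most polynomially on the positive axis. The Phragm\'en--Lindel\"of theorem in the two remaining quadrants shows that it is a polynomial. It tends to $0$ as $\lambda\to-\infty$, so it vanishes. Hence $K=K_1$ and $\mu=\mu_1$. The conjugates of $\mu$ are among the roots of $F$.
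\end{proof}

This proves item~\ref{j1} of Theorem~\ref{th:deg}. Let now $K\in\EE$. We call \emph{relation} a nonzero pair of polynomials $(p,q)$ such that $p(\mu)+\lambda q(\mu)$ is a polynomial in $\lambda$. Its \emph{order} is $\max(2\deg p,\,2\deg q+1)$. So $\Sigma$ is the set of the orders $\ge2$ of relations.

We shall use twice the following observation. Let $h(\lambda)$ be rational, and suppose that $p(h)+\lambda q(h)$ is a polynomial, where $j=\max(\deg p,\deg q)\ge1$. Let $\alpha,\beta$ be the coefficients of degree $j$ of $p,q$. Dividing by $h^{j-1}$, we see that
\begin{equation}\label{eq:pole}
(\alpha+\beta\lambda)\,h(\lambda)\quad\text{has no pole in }\C .
\end{equation}
So $h$ has at most one pole in $\C$, which is simple, and it has none if $\beta=0$. With $h=\mu$ we obtain:
\begin{equation}\label{eq:rat}
\text{if $\hat K$ is rational and $K$ is degenerate, then $K=ce^{at}$.}
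\end{equation}

\begin{proof}[Proof of item~\ref{j2} of Theorem~\ref{th:deg}]
Suppose that~\eqref{eq:PR} holds with $\deg P=N$, and put $h=P(\mu)$. If $c=0$, then $h^i$ and $\lambda h^i$ are polynomials, so $2Ni$ and $2Ni+1$ belong to $\Sigma$. If $c\ne0$, the pole of $(\lambda-a)h^i$ is removed by subtracting a combination of $h,\dots,h^{i-1}$. So $2Ni+1\in\Sigma$. In both cases $\Sigma$ is infinite.

Conversely, let $\Sigma$ be infinite. For each relation, $p(\mu_\omega)+\lambda q(\mu_\omega)$ is the same for all the conjugates $\mu_\omega$. By Lemma~\ref{le:app} in the Appendix, this is also true of $p(\mu_\omega)$ and $q(\mu_\omega)$ separately. Hence $p$ and $q$ belong to the field
\[
\{Q\in\C(Y):\ Q(\mu)\in\C(\lambda)\}.
\]
We use the polynomial form of L\"uroth's theorem~\cite[Ch.~1]{S}: a field between $\C$ and $\C(Y)$ which contains a nonconstant polynomial equals $\C(P)$ for some polynomial $P$, and the polynomials in it are the elements of $\C[P]$.

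Put $h=P(\mu)$, a rational function, and $N=\deg P$. Every relation has the form $(p_1\circ P,\,q_1\circ P)$, so its order is $2Ni$ or $2Ni+1$. By~\eqref{eq:pole}, applied to $(p_1,q_1)$, the function $h$ has the form~\eqref{eq:PR}, and positive even orders occur only if $c=0$. Every polynomial which satisfies an identity~\eqref{eq:PR} lies in $\C[P]$. So $N$ is the least degree, and the polynomials of this degree are affine functions of $P$. Together with the first paragraph, this determines $\Sigma$. Finally, $c=0$ and $N=1$ would make $\mu$ a polynomial, that is, $K=0$.
\end{proof}

\begin{proof}[Proof of item~\ref{j3} of Theorem~\ref{th:deg}]
If $K$ is not degenerate, then $\rho_K(\nu)=\nu-1$. If $K=ce^{at}$, item~\ref{j2} with $N=1$ gives $\Sigma=\{3,5,7,\dots\}$ and $\rho_K(\nu)=\lfloor\nu/2\rfloor$.

In the remaining case $\mu$ is not rational, by~\eqref{eq:rat}. So it has a conjugate $\mu_\omega$ with $\omega$ of order $l\ge2$. Lemma~\ref{le:alg} gives $\Sigma\subset\{2li,\,2li+1:\ i\ge1\}$. Thus $n\mapsto n-2$ maps $\Sigma\cap[2,\nu]$ into $[2,\nu]\setminus\Sigma$. It follows that $\rho_K(\nu)\ge\lceil(\nu-1)/2\rceil=\lfloor\nu/2\rfloor$. The inequality is strict for $\nu=3$.

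The asymptotic formula follows from item~\ref{j2}, with $M=N$ if $c=0$, $M=2N$ if $c\ne0$, and $M=\infty$ if $\Sigma$ is finite. The last case occurs for $K(t)=t$, by~\eqref{eq:rat}. For $N\ge2$, the germ $\mu=((\lambda^2-b)^N+1)^{1/N}\sim\lambda^2$ defines a real kernel in $\EE$. Its degree over $\C(\lambda)$ is $N$, because $(\lambda^2-b)^N+1$ has a simple zero. So $P=Y^N$ has least degree, and $M=N$.
\end{proof}

\subsection{Kernels with a singularity}

Let $K\in C^\infty(0,T_1)$ with $T_1>T_0$, and suppose that $\R^s\ne\Y_K^s$. We prove that $K\in C^\infty[0,T]$.

\emph{Step 1: the state $\psi$ in~\eqref{eq:ann} is smooth.} If two integrable functions are of class $C^i$ on $(0,T_1)$, so is their convolution. To see it near a point $t_0$, split each factor into a part supported in $[0,t_0/3]$ and a part which vanishes near $0$. The equation $m_{-2}''=bm_{-2}+K*m_{-2}$ on $(0,T)$ then shows that $m_{-2}$ is smooth on $(0,T_1)$. So are all the $m_n$ with $n<0$, and so is
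\[
y_\psi=r(\partial)m_{-2j}+\sum_{n=2}^{2j-1}m_{n-2j}v_n .
\]
By Lemma~\ref{le:obs}, $\psi\in\X^3$. By~\eqref{eq:shift}, $y_{A\psi}$ is again smooth on $(0,T_1)$. By induction, $A^J\psi\in\X^1$ for every $J$.

\emph{Step 2: the kernel is smooth.} Fix $J\ge1$. Convolve~\eqref{eq:ann} with $m_{2J}$ and use~\eqref{eq:shift} $j+J$ times. Then pair the result with a vector $g\in U$ such that $r_0=\langle r,g\rangle$ is monic of degree $n_0=\deg r\ge2$. We get a scalar identity
\begin{equation}\label{eq:boot}
r_0(\partial)m_{2J}=y+\sum_{n=0}^{n_1}c_nm_n,\qquad y\in L^2(0,T).
\end{equation}
The growth of the Laplace transforms shows that the last nonzero term has $n_1=n_0+2J$ and $c_{n_1}=1$.

Let $\mathbf 1$ be the Heaviside function and $K_2=\mathbf 1*\mathbf 1*(b\delta+K)\in W^{2,1}(0,T)$. Then
\[
m_n=\delta^{(n)}*(\delta-K_2)^{*\lfloor n/2\rfloor}.
\]
On $(0,T)$ we have $W^{i,1}*W^{i,1}\subset W^{i+1,1}$ for $i\ge1$. Indeed, each factor is the sum of a polynomial and an element of $\mathbf 1^{*i}*L^1$, and convolution with a polynomial gains one derivative.

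Suppose that $K_2\in W^{i,1}$ with $1\le i<n_1$. Convolve~\eqref{eq:boot} with $\mathbf 1^{*n_1}$. Modulo $W^{i+1,1}(0,T)$, what remains is
\[
\delta-JK_2\equiv\delta-\big(J+\lfloor n_0/2\rfloor\big)K_2 .
\]
As $n_0\ge2$, this gives $K_2\in W^{i+1,1}$. Hence $K_2\in W^{n_1,1}(0,T)$. Since $J$ is arbitrary, $K=K_2''-b\in C^\infty[0,T]$, as claimed.

So $\R^s=\Y^s_K$ for the kernels in case (b). They are not degenerate, by Lemma~\ref{le:alg}. \emph{Case (b) of item~\ref{i3} of Theorem~\ref{th:main} is proved.}

\subsection{Kernels of exponential type}

Let $K\in\EE$, and suppose that $\R^s\ne\Y^s_K$. By~\eqref{eq:ann}, $y_\psi$ is a $U$-valued entire function of exponential type. Its transform $Y=\sum_{n\ge1}Y_n\lambda^{-n}$ satisfies
\[
|Y|:=\sum_{n\ge1}\|Y_n\|_U\,R_0^{-n}<\infty
\]
for some $R_0$. We take $R_0$ so large that the Laurent series of $\mu$ converges absolutely for $|\lambda|=R_0$. The operation of multiplying by $\mu$ and discarding the polynomial part is bounded in the norm $|\cdot|$. By Lemma~\ref{le:obs} and~\eqref{eq:shift}, its $J$-th iterate maps $Y$ to the transform of $y_{A^J\psi}$. Moreover $|\cdot|$ dominates the norm of the inverse transform in $L^2(0,T;U)$. Hence
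\[
\|A^J\psi\|_1\le C\|y_{A^J\psi}\|_{L^2(0,T;U)}\le C_1^{J+1}\qquad\text{for all }J .
\]
So only finitely many eigenfunctions enter $\psi$. We transform~\eqref{eq:ann} and pair it with a vector $g\in U$ such that $\langle y_\psi,g\rangle\ne0$. After grouping equal eigenvalues we get
\begin{equation}\label{eq:fin}
\mu^j\sum_{i\in I}\frac{\alpha_i+\beta_i\lambda}{\mu+\sigma_i}=Q(\lambda,\mu).
\end{equation}
Here $Q$ is a polynomial, $I$ is finite and not empty, the $\sigma_i>0$ are distinct, and $(\alpha_i,\beta_i)\ne(0,0)$. We show that~\eqref{eq:fin} is impossible in two cases.

\emph{Suppose that $\mu$ is not algebraic.} Then~\eqref{eq:fin} is an identity in two independent variables. Its left hand side has a pole along $\mu=-\sigma_i$, and its right hand side has none.

\emph{Suppose that $\mu$ is rational, or that $K$ is degenerate.} Consider the compact Riemann surface of $\mu$. At each point over $\lambda=\infty$ we have $\mu\sim\omega\lambda^2$ with $\omega\neq0$; in the degenerate case this is Lemma~\ref{le:alg}. Fix $i\in I$. The nonzero function $(\alpha_i+\beta_i\lambda)/(\mu+\sigma_i)$ vanishes at all those points. So it has a pole at a point where $\lambda$ is finite, and there $\mu=-\sigma_i\neq0$. All the other terms of~\eqref{eq:fin} are finite at this point, which is a contradiction.

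This proves item~\ref{i4} of Theorem~\ref{th:main}. It also proves cases (a) and (c) of item~\ref{i3}, since those kernels are not degenerate, by~\eqref{eq:rat} and Lemma~\ref{le:alg}.

Surjective operators form an open set. So, by Lemma~\ref{le:dec}, the set of kernels with $\R^s=\Y^s$ is open in $L^1(0,T)$ and in $C[0,T]$. It is dense, because by case (a) it contains all the nonconstant polynomials. \emph{Items~\ref{i3} and~\ref{i4} are proved.}

\subsection{An eigenfunction which cannot be reached}

Let $\phi$ be a real eigenfunction, $A\phi=-\sigma_i\phi$, and let $c\ne0$ be real. Define $K\in\EE$ by
\[
\hat K(\lambda)=\frac12\Big(\lambda^2-b+\sigma_i-\sqrt{(\lambda^2-b+\sigma_i)^2-4c}\,\Big)=c\lambda^{-2}+O(\lambda^{-4}).
\]
This kernel is real. As $c\to0$ we have $\hat K=O(c)$ on a fixed large circle, so $K\to0$ uniformly on $[0,T]$. By construction $(\mu+\sigma_i)\hat K=c$, that is, $K=c\zeta_i$. So~\eqref{eq:modes} gives
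\[
\langle w_f(T),\phi\rangle=-c^{-1}\langle(K*f)(T),\gamma\phi\rangle=c^{-1}\langle\ell_2f,\gamma\phi\rangle .
\]
If $f\in\HH^{5/2}$ and $\Lambda f\in\X^{5/2}$, then $\ell_2f=0$ by~\eqref{eq:dec} and Lemma~\ref{le:D}. Hence $w_f(T)$ is orthogonal to $\phi$, and $(\phi,0)\notin\R^{5/2}$. Note that the same kernel works for every $T$. \emph{This proves item~\ref{i5} and completes the proof of Theorem~\ref{th:main}.}

\section*{Appendix}

We prove the algebraic lemma used for Theorem~\ref{th:deg}. All series are formal. The degree of a Laurent series in $1/Y$ is the highest power of $Y$ which occurs in it.

\begin{Lemma}\label{le:app}
Let $Z\ni1$ be a finite set of roots of unity. For $\omega\in Z$ let $\mu_\omega=\omega\lambda^2+O(\lambda)$ be a Laurent series in $1/\lambda$. Let $V$ be the space of the pairs $(p,q)$ of Laurent series in $1/Y$ such that $p(\mu_\omega)+\lambda q(\mu_\omega)$ does not depend on $\omega$. Suppose that $\max(\deg p,\deg q)$ is not bounded above on $V$. Then, for every $(p,q)\in V$, neither $p(\mu_\omega)$ nor $q(\mu_\omega)$ depends on $\omega$.
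\end{Lemma}

\begin{proof}
\emph{Step 1: a reduction.} Suppose first that $\mu_\omega=\omega\mu_1$ for all $\omega$. Then
\[
p(\omega\mu_1)-p(\mu_1)=-\lambda\big(q(\omega\mu_1)-q(\mu_1)\big).
\]
If they were not zero, the left hand side would have even degree in $\lambda$ and the right hand side odd degree. So the lemma holds in this case.

Otherwise take $x=\mu_1^{-1/2}=1/\lambda+\cdots$ as the new variable, and write
\[
\mu_\omega=\omega x^{-2}e_\omega(x),\qquad e_\omega(x)=1+\beta_\omega x^h+O(x^{h+1}),
\]
where $h\ge1$, $\beta_1=0$ and not all the $\beta_\omega$ vanish. We shall prove that
\begin{equation}\tag{A.1}\label{A1}
h=2i\ \text{ is even, and }\ \beta_\omega=\alpha(1-\omega^{-i})\ \text{ for some }\alpha\in\C .
\end{equation}
This is sufficient. Indeed, if $\tau(Y)=Y+O(1)$, the hypothesis and the conclusion are unchanged when $\mu_\omega,p,q$ are replaced by $\tau(\mu_\omega)$, $p\circ\tau^{-1}$, $q\circ\tau^{-1}$. By~\eqref{A1}, the choice $\tau(Y)=Y(1+\alpha Y^{-i})$ gives $\tau(\mu_\omega)/(\omega\tau(\mu_1))=1+O(x^{h+1})$, so it increases $h$. We repeat this step. If the process does not stop, then $i\to\infty$ and the composed substitutions converge coefficientwise. In both cases we arrive at $\mu_\omega=\omega\mu_1$.

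\emph{Step 2: truncated equations have many solutions.} Let $l$ be the order of the group $G$ generated by $Z$. Let $(p,q)\in V$ be nonzero and $n=\max(\deg p,\deg q)$. The leading terms show that $\omega^n=1$ on $Z$. Write $p=Y^na(1/Y)$ and $q=Y^nc(1/Y)$, where $a(X)$ and $c(X)$ are power series with $(a(0),c(0))\ne(0,0)$. With $\theta(x)=x\lambda=1+O(x)$, the definition of $V$ becomes
\begin{equation}\tag{A.2}\label{A2}
e_\omega^n\Big[x\,a\Big(\frac{x^2}{\omega e_\omega}\Big)+\theta\,c\Big(\frac{x^2}{\omega e_\omega}\Big)\Big]=x\,a(x^2)+\theta\,c(x^2),\qquad\omega\in Z .
\end{equation}
For any integer $n$, read~\eqref{A2} modulo $x^{2J}$, as a linear system for $a,c\in\C[X]/(X^J)$. Its coefficients are polynomials in $n$. So the dimension of its space of solutions has the same value $d_J$ for all but finitely many $n$.

For $J>l$, multiplication by $X^l$ maps the solutions for $(n-l,J-l)$ injectively to solutions for $(n,J)$ which vanish at $X=0$. By hypothesis, for infinitely many $n$ there is also a solution which does not vanish at $X=0$. Hence $d_J\ge d_{J-l}+1$, and $d_J\to\infty$.

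\emph{Step 3: the limit $n\to\infty$.} Fix $J$ and put $\epsilon=n^{-1/h}$. Replace $x$ by $\epsilon x$ in~\eqref{A2}, and take $\epsilon a(\epsilon^2X)$ and $c(\epsilon^2X)$ as the new unknowns. Coefficientwise, $e_\omega(\epsilon x)^n\to\exp(\beta_\omega x^h)$, while $e_\omega(\epsilon x)\to1$ and $\theta(\epsilon x)\to1$. The rank of a matrix cannot increase in the limit. So the system
\[
\exp(\beta_\omega x^h)\big[x\,a(x^2/\omega)+c(x^2/\omega)\big]\equiv x\,a(x^2)+c(x^2)\pmod{x^{2J}},\qquad\omega\in Z,
\]
has at least $d_J$ independent solutions. For the column $v=(a,c)^t$ it reads $v(X)\equiv M_\omega(X)v(X/\omega)$ modulo $X^J$, where
\[
M_\omega(x^2)=e^{\beta_\omega x^h}\pi(x)+e^{\beta_\omega(-x)^h}\pi(-x),\qquad
\pi(x)=\frac12\begin{pmatrix}1&1/x\\x&1\end{pmatrix}.
\]
The matrices $\pi(x)$ and $\pi(-x)$ are complementary projections of rank one, and $M_\omega$ is an entire function of $X=x^2$.

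Let $\omega_1,\dots,\omega_k\in Z$ have product $1$. By iteration, $v\equiv Mv$ modulo $X^J$, where
\[
M(X)=M_{\omega_1}(X)\,M_{\omega_2}(X/\omega_1)\cdots M_{\omega_k}\big(X/(\omega_1\cdots\omega_{k-1})\big).
\]
Suppose that $\det(M-{\rm Id})$ vanishes to a finite order $k_0\ge0$ at $0$. Multiplying by the adjugate matrix, we get $X^{k_0}v\equiv0$. Then $d_J\le2k_0$ for all $J$, which is false. Therefore
\begin{equation}\tag{A.3}\label{A3}
\det(M(X)-{\rm Id})=0\qquad\text{for all }X\in\C .
\end{equation}

\emph{Step 4: $h$ is even.} Suppose that $h$ is odd. Then $\det M_\omega=1$, and~\eqref{A3} says that ${\rm tr}\,M=2$. Choose $\omega$ with $\beta=\beta_\omega\ne0$. Its order $k$ is at least $2$. We take $\omega_1=\dots=\omega_k=\omega$. As $h$ is odd, we can choose $z_0,\dots,z_{k-1}$ with
\[
z_j^2=\omega^{-j}z_0^2,\qquad{\rm Re}\,(\beta z_j^h)>0 :
\]
take $z_0^2$ generic and adjust the signs. For $t>0$,
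\[
{\rm tr}\,M(t^2z_0^2)=\sum_{\varepsilon_j=\pm1}\exp\Big(\beta t^h\sum_j\varepsilon_jz_j^h\Big)\ {\rm tr}\prod_{j=0}^{k-1}\pi(\varepsilon_jtz_j).
\]
The traces on the right do not depend on $t$. The one with all $\varepsilon_j=1$ equals $\prod_j\frac12(1+z_{j+1}/z_j)$, where $z_k=z_0$. It is not zero, because $(z_{j+1}/z_j)^2=\omega^{-1}\ne1$. This term dominates as $t\to+\infty$. So ${\rm tr}\,M$ is unbounded, a contradiction.

\emph{Step 5: the form of $\beta_\omega$.} Now $h=2i$ and $M_\omega(X)=\exp(\beta_\omega X^i)\,{\rm Id}$. By~\eqref{A3}, the sum
\[
B=\beta_{\omega_1}+\omega_1^{-i}\beta_{\omega_2}+\dots+(\omega_1\cdots\omega_{k-1})^{-i}\beta_{\omega_k}
\]
vanishes whenever $\omega_1\cdots\omega_k=1$. Every $u\in G$ is a product of elements of $Z$. By appending a fixed factorization of $u^{-1}$, we see that $B$ takes the same value $B(u)$ on all the factorizations of $u$. Then $B(\omega u)=\beta_\omega+\omega^{-i}B(u)$ for $\omega\in Z$. Averaging over $u\in G$ gives~\eqref{A1}, with $\alpha$ the mean of $B$.
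\end{proof}

\end{document}
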